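# Long-Horizon Limits for Risk-Sensitive Planning: Existence and Finiteness in All Finite MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive planners maximize the expected utility of the total reward. For linear utility functions, the long-horizon behavior of the optimum is known for every finite Markov decision process model (MDP). For general utility functions, the existing convergence results need discounting or conditions on the MDP. We remove all such conditions. For every finite MDP there is an integer $d$ such that, for every bounded utility function, the optimal expected utility over $T$ steps converges along each residue class of $T$ modulo $d$. The limits can be computed to any precision. The proof rests on a central limit theorem for the optimal values, whose limit solves an explicit system of concave-envelope equations. We also determine the best long-run expected utility of a single infinite-horizon policy. Convergence extends to utility functions that are bounded from below and grow subexponentially, and neither hypothesis can be dropped.

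## 1 Introduction

Planning in high-stakes domains calls for non-linear utility functions. Liu and Koenig [8] asked when the resulting objective is well defined for finite undiscounted MDPs. Their conditions, both proved and conjectured, require that the gains or the losses have a finite expected sum. This fails as soon as an agent can keep repeating a fair bet, or can keep paying costs in order to keep earning rewards.

The risk-neutral theory has no such restriction. By a theorem of Schweitzer and Federgruen [14], the optimal expected reward over $T$ steps is always a linear function of $T$ plus a term that converges along residue classes. We prove the risk-sensitive counterpart. For all finite MDPs with real rewards and all bounded utility functions, continuous or not, we show that

- the optimal finite-horizon values converge along residue classes (Theorem 1),
- they obey an explicit central limit theorem (Theorem 5),
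- their limits are computable (Theorem 11), and
- the infinite-horizon problem has an optimal value in the Cesàro sense, given by a stopping problem (Theorem 12).

Section 9 treats unbounded utility functions.

## 2 Risk Attitudes and Deadlines

A utility function is any non-decreasing function $U:\mathbb R\to\mathbb R$. The simplest non-linear one is the target utility $\mathbf 1\{x\ge0\}$ of an agent who only wants to break even. Table 1 shows what this agent can achieve from wealth zero in four MDPs.

Table 1: Optimal Probabilities of Breaking Even

| Options in each step | Known distant deadline | Infinite horizon |
|---|---|---|
| A fair bet of 1 | $1/2$ | $1/2$ |
| A fair bet of 1 or of 2 | $2/3$ | $2/3$ |
| A fair bet of 1, or a permanent switch to fair bets of 2 | $\approx0.590$ | $1/2$ |
| A fair bet of 1, or a fair lottery between earning $+1$ and earning $-1$ in all remaining steps | $3/4$ | $1/2$ |

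A risk-neutral planner is indifferent among all policies in these MDPs. The second row follows from known results (Section 6.3). The last two rows involve irreversible decisions. Their best timing depends on the ratio of the wealth to the square root of the remaining time, so the limits are not attained by any single policy.

## 3 Markov Decision Process Models

An MDP has a finite state set $S$ and a finite non-empty set of actions in each state. Executing the *pair* $e=(s,a)$ leads to $s'$ with probability $P(s'|e)$ and yields reward $r(e,s')\in\mathbb R$. We write $\bar r(e)$ for the expected reward and $r_{\max}$ for the largest absolute reward. For $b:S\to\mathbb R$, let
$$Pb(e)=\sum_{s'}P(s'|e)\,b(s'),\qquad \Delta b(e)=Pb(e)-b(s).$$

An *end component* is a non-empty set of pairs whose transitions stay among the states of these pairs and connect them strongly. Maximal end components have disjoint state sets. These sets, and the remaining states taken singly, are the *blocks*. A pair that lies in no end component is an *exit* of its block.

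A *flow* is a probability vector $\mu$ on pairs with $\mu(\Delta b)=0$ for all $b$, where $\mu(c)=\sum_e\mu(e)c(e)$. We use four standard facts.

**F1:** Under every policy, the pairs that are executed infinitely often almost surely form an end component [5].

**F2:** The flows on a given set of pairs form a polytope. Its vertices are stationary distributions of recurrent classes of stationary deterministic policies [6, 13].

**F3:** If $\mu(c)\le0$ for all flows on a set of pairs, then some $b$ satisfies $c+\Delta b\le0$ on this set. This is Farkas' lemma.

**F4:** If $\Delta b\le0$ on an end component, then $b$ is constant on its states. (Consider a state where $b$ is minimal.)

## 4 Planning Horizons, Policies and Optimal Values

Policies may depend on the whole history and on private random numbers. Let $s_t$ and $e_t$ be the state and pair at time $t$, and let $w_t$ be the total reward before time $t$. The wealth is $x_t=x+w_t$, where $x$ is the initial wealth. Stopping times may depend on the current action.

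The values and optimal values for horizon $T$ are
$$v_T^\pi(s,x)=E^{s,\pi}[U(x_T)],\qquad V_T(s,x)=\max_\pi v^\pi_T(s,x).$$
Backward induction gives $V_0(s,x)=U(x)$ and $V_{T+1}=\mathcal LV_T$, where
$$\mathcal LV(s,x)=\max_a\sum_{s'}P(s'|s,a)\,V\big(s',x+r(s,a,s')\big).\tag{1}$$
This recursion is functional value iteration [9].

## 5 Existence and Finiteness Conditions

There are two ways to let the horizon grow. An agent who knows the deadline faces $\lim_T\max_\pi v_T^\pi$. An agent who must commit to one policy faces $\sup_\pi\lim_Tv^\pi_T$, the quantity studied in [8]. We treat both.

A deterministic cycle with rewards $+1$ and $-1$ shows that both limits can fail to exist [8]. The question is whether such periodicity is the only obstacle. Our conditions concern the utility function alone.

**C1:** $U$ is bounded.

**C2:** $U$ is bounded from below and, for every $\gamma>1$, $U(x)\le\gamma^x$ for all large $x$.

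C1 implies C2. Under C1 we ignore constant functions and normalize $U(-\infty)=0$ and $U(+\infty)=1$.

## 6 Existing Results

### 6.1 Linear Utility Functions

For $U(x)=x$, every finite MDP has an integer $d$ such that $V_T(s,0)-Tg(s)$ converges along residue classes modulo $d$, where $g$ is the optimal average reward [14]. The proof does not carry over to Eq. (1), whose state space is infinite.

### 6.2 Non-Linear Utility Functions

Infinite-horizon results are available when the distant future has little effect on the utility [7], under discounting [2], for exponential utility in transient MDPs [15], and under the conditions of [8]. Baier et al. [1] classify the end components of MDPs with arbitrary integer rewards and solve shortest-path and qualitative problems. Our rising blocks, volatile blocks and rest components correspond to their pumping, gambling and zero end components.

### 6.3 Control of the Variance

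McNamara [11] showed that a controller who wants a diffusion to end above a target should maximize its variance when behind and minimize it when ahead. Discrete versions for freely interchangeable gambles follow from Peng's central limit theorem [12] and appear in work on bandits [3] and channel coding [16]. The function $F_B$ below and the idea of bold and timid play come from this literature.

We also use the martingale decomposition of the total reward [10] and the description of optimal stopping values as concave majorants [4]. To our knowledge, no earlier result covers general MDPs, in which variance control interacts with irreversible moves, drift of both signs and periodic waiting.

## 7 New Results: Overview

The *gain* of a maximal end component is the maximum of $\mu(\bar r)$ over its flows. A block is **rising** if its gain is positive. It is **falling** if its gain is negative or it contains no end component.

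Now let $B$ be a block of gain zero. By F3, we can fix a function $h$ on $B$ such that
$$\delta(e):=-\bar r(e)-\Delta h(e)\ge0$$
for all pairs of its maximal end component. We set $h=0$ outside such blocks. For these pairs, let
$$q(e)=\sum_{s'}P(s'|e)\big(r(e,s')+h(s')-h(s)\big)^2 .$$
The flows in $B$ with $\mu(\bar r)=0$ are those with $\mu(\delta)=0$, and they form a face of the polytope. Let $\underline\sigma^2$ and $\overline\sigma^2$ be the minimum and maximum of $\mu(q)$ on this face. The block is **volatile** if $\overline\sigma>0$ and **calm** otherwise.

By F2, the two extremes are attained by stationary deterministic policies that stay in $B$. We choose them to have a single recurrent class in $B$ and call them *timid* and *bold*. Each reaches its recurrent class after a time with geometric tails. From then on, $w_t+h(s_t)$ is a martingale with conditional variances $q(e_t)$. With $\sigma=\underline\sigma$ or $\overline\sigma$, respectively, the usual limit theorems for finite Markov chains give
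$$\frac{w_m}{\sqrt m}\Rightarrow N(0,\sigma^2),\quad Ew_m=O(1),\quad Ew_m^2=\sigma^2m+O(\sqrt m),\quad E|w_m|^3=O(m^{3/2}).\tag{2}$$
Moreover, almost surely $\sup_m w_m=\infty$ if $\sigma>0$, and $\sup_m|w_m|<\infty$ if $\sigma=0$.

A **rest component** is an end component that is maximal among those formed by pairs of a calm block with $q=0$. Its pairs and states are *rest pairs* and *rest states*. Rest pairs leave $x_t+h(s_t)$ unchanged. An absorbing goal state with reward zero is an example. The period of a rest component is the greatest common divisor of its cycle lengths. We let **$d$ be the least common multiple of these periods**, with $d=1$ if there are none.

States of rising or volatile blocks are **active**, and $\zeta$ denotes the first time at which the state is active.

**Theorem 1.** *Assume that C2 holds. For every finite MDP and all $s$, $x$ and $j$, the limit*
$$V^{(j)}(s,x)=\lim_{n\to\infty}V_{nd+j}(s,x)$$
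*exists. It is $+\infty$ if $U$ is unbounded and an active state is reachable from $s$. Otherwise it is finite.*

In particular, functional value iteration converges whenever $d=1$.

The proof treats three regions separately. At active states, convergence follows from a central limit theorem. At rest states, it follows because the agent can wait. At very low wealth, the problem reduces to reaching active states. A maximum principle then covers everything else. Two lemmata are used throughout.

**Lemma 2.** *There is a function $\lambda\ge1$ that is constant on blocks and satisfies $\Delta\lambda\le-1$ on all exits. Under every policy, the expected number of executed exits is at most $\lambda_{\max}=\max_s\lambda(s)$.*

*Proof.* Flows vanish on exits by F2. Apply F3 to the indicator of the exits, use F4, and add a constant. The sum of $\lambda(s_t)$ and the number of exits before time $t$ is then a supermartingale. ∎

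**Lemma 3.** *Let $N_t$ be the number of non-rest pairs executed before time $t$. There are $\kappa,\beta,K_0>0$ such that, for all policies, initial states and $y$,*
$$\Pr\big(w_t+\kappa N_t\ge y\text{ for some finite }t\le\zeta\big)\le K_0e^{-\beta y}.$$

*Proof.* Consider the flows on the pairs at non-active states. Each vertex either has $\mu(\bar r)<0$, or lies in a calm block and has $\mu(q)=0$. In the second case it is supported on rest pairs. For small $\kappa$, F3 therefore gives a function $b$ with
$$\bar r+2\kappa\,\mathbf 1_{\text{non-rest}}+\Delta b\le0$$
at all non-active states.

On a rest component this reads $\Delta(b-h)\le0$, so $b-h$ is constant there. Thus $Y_t=w_t+b(s_t)+\kappa N_t$ is unchanged by rest pairs. Its other increments before $\zeta$ are bounded and have conditional mean at most $-\kappa$. Hence $\exp(\beta Y_{t\wedge\zeta})$ is a supermartingale for small $\beta$, and the maximal inequality proves the claim. ∎

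## 8 Bounded Utility Functions

We assume C1 throughout this section.

### 8.1 Wealth of Order $\sqrt T$

Let $\Phi$ be the standard normal distribution function. For a volatile block $B$, define
$$F_B(z)=\begin{cases}\dfrac{2\overline\sigma}{\overline\sigma+\underline\sigma}\,\Phi(z/\overline\sigma)&z\le0\\[2mm]1-\dfrac{2\underline\sigma}{\overline\sigma+\underline\sigma}\,\Phi(-z/\underline\sigma)&z>0,\end{cases}$$
where the second line is $1$ if $\underline\sigma=0$.

A *profile* $f$ assigns to each block a non-decreasing right-continuous function $f_B:\mathbb R\to[0,1]$. We write $f_s=f_B$ for $s\in B$. The value of leaving $B$ is
$$\psi_B(z)=\max_{e\text{ exit of }B}\ \sum_{s'}P(s'|e)f_{s'}(z),$$
with $\psi_B=0$ if $B$ has no exit. Define
$$(\Gamma f)_B=\begin{cases}1&B\text{ rising}\\ \psi_B&B\text{ falling}\\ \max(\psi_B,\mathbf 1_{[0,\infty)})&B\text{ calm}\\ k_B\circ F_B&B\text{ volatile.}\end{cases}$$
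Here $k_B$ is the least concave non-decreasing function $k:(0,1]\to[0,1]$ with $k(1)=1$ and $k\circ F_B\ge\psi_B$. It exists because these functions are closed under infima, and it is continuous.

**Lemma 4.** *$\Gamma$ is monotone and has a unique fixed point $f$, to which all iterates converge uniformly. Each $f_s$ is continuous at all $z\ne0$, and also at $0$ if $s$ is active.*

*Proof.* Monotonicity is clear. If $\psi_B\le\psi_B'+c$ for a constant $c\ge0$, then $k_B\le\min(1,k_B'+c)$. So in all four cases $(\Gamma f)_B$ changes by no more than $\psi_B$ does in the supremum norm. By Lemma 2, $\Gamma$ is a contraction with factor $1-1/\lambda_{\max}$ for the complete metric $\max_B\|f_B-f'_B\|_\infty/\lambda(B)$. The iterates of the zero profile have the stated continuity, and so does their uniform limit. ∎

From now on, $f$ is this fixed point. Theorem 5 states that it describes the optimal values for all bounded utility functions at once.

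**Theorem 5.** *If $y_T/\sqrt T\to z$ and $f_s$ is continuous at $z$, then $V_T(s,y_T)\to f_s(z)$.*

Table 1 illustrates the theorem. In its fourth row, $F_B=\Phi$ and $\psi_B=1/2$, so $k_B(v)=(1+v)/2$ and $f_B(0)=3/4$. In its third row, $\psi_B(z)=\Phi(z/2)$. On $[1/2,1]$, the function $k_B$ is then the tangent from the point $(1,1)$ to the curve $(\Phi(z),\Phi(z/2))$, which gives
$$f_B(0)=1-\frac12\min_y\frac{\Phi(y/2)}{\Phi(y)}\approx0.590.$$

Subtracting a constant $g$ from all rewards turns Theorem 5 into a statement about the optimal probability of $w_T\ge gT-z\sqrt T$. Every maximal end component has gain zero for one choice of $g$.

Let $p_T$ denote $V_T$ for the target utility. For every $\epsilon>0$ there is a $K$ with
$$(1-\epsilon)\,p_T(s,x-K)\le V_T(s,x)\le p_T(s,x+K)+\epsilon.\tag{3}$$
It thus suffices to prove Theorem 5 for $p_T$. Lemma 6 gives the lower bound, and Lemma 8 gives the upper bound.

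**Lemma 6.** *Let $\ell_s(z)=\lim_{z'\downarrow z}\liminf_Tp_T(s,z'\sqrt T)$. Then $\ell_s\ge f_s$.*

*Proof.* Each $\ell_s$ is non-decreasing and right-continuous. If $y_T/\sqrt T$ tends to a continuity point $z$, then $\liminf_Tp_T(s,y_T)=\ell_s(z)$.

Eq. (1) therefore gives $\ell_s\ge\sum_{s'}P(s'|s,a)\ell_{s'}$ for all $a$, first at common continuity points and then everywhere. By F4, $\ell$ is constant on blocks. So $\ell$ is a profile, and $\ell_B$ dominates the function $\psi_B$ formed from $\ell$. By Lemma 4, it suffices to show $\ell\ge\Gamma\ell$.

For falling blocks this is done. For rising blocks, $\ell_B=1$ by the law of large numbers. For a block of gain zero with $\underline\sigma=0$, the timid policy gives $\ell_B=1$ on $[0,\infty)$. This settles calm blocks.

Let $B$ be volatile, and let $\sigma\in\{\underline\sigma,\overline\sigma\}$ be positive. Following the corresponding policy throughout gives $\ell_B(z)\ge\Phi(z/\sigma)$. Now follow it for $\lfloor\theta T\rfloor$ steps, where $0<\theta<1$, and act optimally afterwards. Eq. (2) and Fatou's lemma give
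$$\ell_B(z)\ge E\,\ell_B(Z_\theta),\qquad Z_\theta=\frac{z+\sigma W_\theta}{\sqrt{1-\theta}},$$
where $W$ is a Brownian motion. (The limit variable $Z_\theta$ is almost surely a continuity point.) By Brownian scaling, $\ell_B(Z_\theta)$ is a supermartingale. On the other hand, $\Phi(Z_\theta/\sigma)$ is a martingale, being the conditional probability that $z+\sigma W_1\ge0$.

Let $z_1<z<z_2$, where $z_1$ and $z_2$ are continuity points of $\ell_B$. The process $Z$ leaves $(z_1,z_2)$ before time $1$ almost surely. Round this time up to a multiple of $2^{-n}$, cap it at $1-2^{-n}$, apply optional stopping, and let $n\to\infty$. With $\alpha$ the probability of leaving at $z_2$, we obtain
$$\ell_B(z)\ge(1-\alpha)\ell_B(z_1)+\alpha\ell_B(z_2),\qquad \Phi(z/\sigma)=(1-\alpha)\Phi(z_1/\sigma)+\alpha\Phi(z_2/\sigma).$$
Right-continuity extends this to all $z_1$ and $z_2$. So $\ell_B$ is a concave function of $\Phi(z/\sigma)$.

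If $\underline\sigma=0$, it follows that $\ell_B=k\circ F_B$ with $k$ concave and $k(1)=1$. If $\underline\sigma>0$, then $k=\ell_B\circ F_B^{-1}$ is continuous and is concave on each side of $F_B(0)$, since $F_B$ is affine in $\Phi(z/\overline\sigma)$ on one side and in $\Phi(z/\underline\sigma)$ on the other. Concavity in $\Phi(z/\overline\sigma)$ on the whole line gives $\ell_B'(0-)\ge\ell_B'(0+)$. Since $F_B$ has a positive derivative at $0$, the function $k$ is concave throughout, and $k(1-)=1$. In both cases, $\ell_B\ge(\Gamma\ell)_B$. ∎

The next lemma states that no policy inside a volatile block does noticeably better than $F_B$.

**Lemma 7.** *Let $B$ be volatile and $u(x,t)=F_B(x/\sqrt t)$. There is a constant $K_B$ such that*
$$E\,u(x+w_\tau,\,T-\tau+t_1)\le u(x,\,T+t_1)+K_B/\sqrt{t_1}$$
*for all $x$, $T$ and $t_1\ge1$, all policies started in $B$, and all stopping times $\tau\le T$ before which no exit is executed.*

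*Proof.* Assume first that $\underline\sigma>0$. Let $\sigma(z)=\overline\sigma$ for $z<0$ and $\sigma(z)=\underline\sigma$ otherwise. Then $F_B'(z)$ is a constant multiple of $\exp(-z^2/2\sigma(z)^2)$, and $F_B''(z)=-zF_B'(z)/\sigma(z)^2$ is Lipschitz. Hence $u_t=\frac12\sigma(x)^2u_{xx}$, and $u_{xx}$ has the sign of $-x$. Taylor expansion around $(x,t)$ gives, for $m\ge0$,
$$u(x+\xi,t)-u(x,t+m)=\xi u_x+\tfrac12\big(\xi^2-m\sigma(x)^2\big)u_{xx}+O\big(|\xi|^3t^{-3/2}+m^2t^{-2}\big).\tag{4}$$

Let $X_n=x+w_n+h(s_n)$. Since $u_x=O(t^{-1/2})$, it suffices to prove the claim for $X_n$ in place of $x+w_n$. Consider a step $n<\tau$ with pair $e$, and evaluate derivatives at $X_n$ and $t=T-n-1+t_1$. By Eq. (4), the conditional expected change of $u$ in this step is
$$-\delta(e)u_x+\tfrac12\big(q(e)-\overline\sigma^2\big)u_{xx}^++\tfrac12\big(\underline\sigma^2-q(e)\big)u_{xx}^-+O(t^{-3/2}),$$
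where $u_{xx}^\pm=\max(\pm u_{xx},0)$.

For large $\Lambda$, both $q-\overline\sigma^2-\Lambda\delta$ and $\underline\sigma^2-q-\Lambda\delta$ have non-positive mean under each of the finitely many vertex flows in $B$. By F3, they are at most $-\Delta b_+$ and $-\Delta b_-$, respectively, for some functions $b_\pm$. The expected change is thus at most
$$\delta(e)\Big(\tfrac\Lambda2|u_{xx}|-u_x\Big)-\tfrac12\sum_\pm u_{xx}^\pm\,\Delta b_\pm(e)+O(t^{-3/2}).$$

With $z=X_n/\sqrt t$, the bracket equals $t^{-1/2}F_B'(z)(a-1)$, where $a=\Lambda|z|/(2\sigma(z)^2\sqrt t)$. Since $a-1\le a^2$ and $z^2F_B'(z)$ is bounded, the bracket is at most $O(t^{-3/2})$.

Let $J_n$ be the value of $u_{xx}^\pm$ in step $n$. The sum of the terms $J_n\Delta b_\pm(e_n)$ has the same expectation as
$$\sum_{n<\tau}J_n\big(b_\pm(s_{n+1})-b_\pm(s_n)\big).$$
We have $J_n=O(1/t)$ and $J_n-J_{n-1}=O(t^{-3/2})$. Summation by parts bounds this sum in absolute value by $O(t_1^{-1/2})$. The other errors also add up to $O(t_1^{-1/2})$.

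Now let $\underline\sigma=0$. The claim is trivial if $X_0\ge0$. Otherwise, apply the same argument to $2\Phi(x/(\overline\sigma\sqrt t))$, stopping in addition as soon as $X_n\ge0$. Only $b_+$ is needed. This function dominates $u$ and equals it at the start, and $u$ takes its maximum $1$ at the additional stop. ∎

Lemma 8 combines the blocks. With $\kappa$ from Lemma 3, define
$$G_s(x,t)=\begin{cases}1&x\ge\kappa t\\ f_s(x/\sqrt t)&x<\kappa t,\ t\ge1\\0&x<0,\ t=0.\end{cases}$$

**Lemma 8.** *For every $\epsilon>0$ there is a $K$ such that $p_t(s,x)\le G_s(x+K,t)+\epsilon$ for all $s$, $x$ and $t$.*

*Proof.* $G$ is non-decreasing in $x$. For integers $0\le i\le t$,
$$G_s(x,t-i)\le G_s(x+\kappa i,t),\qquad\text{and}\qquad G_s(x,t-i)\le G_s(x,t)\ \text{ if }x<0.\tag{5}$$
It suffices to check $i=1$. The only case that is not immediate is $0\le x<\kappa(t-1)$, and there $x/\sqrt{t-1}\le(x+\kappa)/\sqrt t$.

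*One block.* Start in a block $B$. Let $\tau$ be the time at which the first exit is executed, capped at $t$. We claim that some $K_1=K_1(\epsilon)\ge0$ satisfies
$$E\,G_B(x+w_\tau,t-\tau)\le G_B(x+K_1,t)+\epsilon\tag{6}$$
for all policies, $x$ and $t$. This is trivial if $t=0$ or $B$ is rising.

If $B$ is falling, Lemma 3 gives $w_\tau\le K_1-\kappa\tau$ with probability at least $1-\epsilon$, and the first part of Eq. (5) applies.

If $B$ is calm, Eq. (6) is trivial for $x+K_1\ge0$. Otherwise, Lemma 3 gives $x+w_\tau\le x+K_1<0$ with probability at least $1-\epsilon$, and the second part of Eq. (5) applies.

Let $B$ be volatile. Extend $k=k_B$ by $k(v)=1$ for $v>1$. Choose $\eta>0$ with $k(3\eta)-k(0+)\le\epsilon$. By concavity, $k(v+3\eta)\le k(v)+\epsilon$ for all $v>0$. Choose $t_1\ge1$ with $K_B/\sqrt{t_1}\le\eta$, and $M>0$ with $F_B(-M)\le\eta$ and $F_B(M)\ge1-\eta$. Let $K'=M\sqrt{t_1}+M^2/\kappa$. Then
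$$u(x,t)\le u(x+K',t')+\eta\qquad\text{if }t,t'>0\text{ and }|t-t'|\le t_1.\tag{7}$$
This is trivial if $x/\sqrt t\le-M$. Otherwise, $z=\min(x/\sqrt t,M)$ satisfies $u(x,t)\le F_B(z)+\eta$ and $x+K'\ge z\sqrt{t'}$.

Moreover, $x\ge\kappa t$ implies $x+K'\ge M\sqrt{t+t_1}$. Together with Eq. (7), this shows
$$G_B(x,t)\le k\big(u(x+K',t+t_1)+\eta\big)\qquad\text{for all }x\text{ and }t\ge0.$$
By Jensen's inequality, Lemma 7 and Eq. (7), the left side of Eq. (6) is at most
$$k\big(u(x+K',t+t_1)+2\eta\big)\le k\big(u(x+2K',t)+3\eta\big)\le G_B(x+2K',t)+\epsilon.$$

*All blocks.* Let $p^n_t(s,x)$ be the maximal probability of ending with $x_t\ge0$ after executing fewer than $n$ exits. Let $K_2=K_1+r_{\max}+\kappa$. We show by induction that
$$p^n_t(s,x)\le G_s(x+nK_2,t)+n\epsilon.$$
This holds for $p^0=0$. For the step to $n+1$, condition on the history up to the pair $e_\tau$. The induction hypothesis, the inequality $\psi_B\le f_B$ and Eq. (5) bound the conditional probability of success by
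$$G_B(x_\tau+nK_2+r_{\max}+\kappa,\ t-\tau)+n\epsilon.$$
This bound also holds if $\tau=t$. Eq. (6) completes the step.

Finally, $p_t\le p_t^n+\lambda_{\max}/n$ by Lemma 2. Choose first $n$ large and then $\epsilon$ small. ∎

Lemma 6, Lemma 8 and Eq. (3) prove Theorem 5.

### 8.2 Fixed Wealth

Theorem 5 leaves fixed wealth undecided wherever $f_s$ jumps at zero. The shape of $U$ and the period $d$ matter at these states. Define
$$\phi(s)=\sup_\pi E^{s,\pi}\big[f_{s_\zeta}(0)\,\mathbf 1\{\zeta<\infty\}\big].$$

**Lemma 9.**

**a.** *If $s$ is active, then $V_T(s,x)\to\phi(s)=f_s(0)\ge1/2$ for all $x$.*

**b.** *If $s$ is a rest state, then $V_{nd+j}(s,x)$ converges for all $x$ and $j$.*

**c.** *For all $s$ and $x$, $\liminf_TV_T(s,x)\ge\phi(s)$. Moreover, $\sup_TV_T(s,x)\to\phi(s)$ as $x\to-\infty$.*

*Proof.* Part a is Theorem 5, together with $k_B(v)\ge v$ and $F_B(0)\ge1/2$.

For part b, let $Q$ be the transition matrix obtained by choosing uniformly among the pairs of the rest component of $s$. Its period divides $d$, so $Q^d$ is primitive on the cyclic class of $s$. On this class, define the vectors
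$$a_n(s')=V_{nd+j}\big(s',\,x+h(s)-h(s')\big).$$
Rest pairs preserve $x_t+h(s_t)$, so Eq. (1) gives $a_{n+1}\ge Q^da_n$. Hence $m_n=\min a_n$ increases to a limit $m$. Choose $i$ such that all entries of $Q^{id}$ on the class are at least some $\alpha>0$. Then
$$m\ge m_{n+i}\ge m_n+\alpha(\max a_n-m_n).$$
Thus all entries of $a_n$ tend to $m$.

For the first claim of part c, follow any policy until time $\zeta$, continue optimally, and use part a.

For the second claim, choose $y$ with $K_0e^{-\beta y}\le\epsilon$. Choose $T_0\ge1$ with $V_t(s',0)\le\phi(s')+\epsilon$ for all active $s'$ and $t\ge T_0$. Let $x\le-y$ satisfy $U(x+y+T_0r_{\max})\le\epsilon$. By Lemma 3, the wealth at time $\zeta\wedge T$ is at most $x+y\le0$, except with probability $\epsilon$. In that case the remaining value is at most $\epsilon$ if fewer than $T_0$ steps remain, and at most $\phi(s_\zeta)+\epsilon$ otherwise. Hence $V_T(s,x)\le\phi(s)+2\epsilon$ for all $T$. ∎

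**Lemma 10.** *Let $D:S\times\mathbb R\to[0,1]$ vanish at active states and rest states, satisfy $D\le\mathcal LD$ at all other states, and tend to zero as $x\to-\infty$. Then $D=0$.*

*Proof.* Follow the actions that attain $\mathcal LD$ until an active state or a rest state is reached. The stopped process $D(s_t,x_t)$ is a bounded submartingale. If it is never stopped, then $N_t=t$ and $\zeta=\infty$, so $x_t\to-\infty$ almost surely by Lemma 3. Its limit is therefore zero almost surely, and so its initial value is zero. ∎

*Proof of Theorem 1 under C1.* Let $D(s,x)$ be the limit superior of $|V_T(s,x)-V_{T'}(s,x)|$ as $T,T'\to\infty$ with $T\equiv T'\pmod d$. Eq. (1) gives $|V_{T+1}-V_{T'+1}|\le\mathcal L|V_T-V_{T'}|$, and hence $D\le\mathcal LD$. Lemma 9 supplies the other hypotheses of Lemma 10. So $D=0$. ∎

The limits satisfy $V^{(j+1)}=\mathcal LV^{(j)}$ and $V^{(j)}\ge\phi$, with superscripts read modulo $d$.

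### 8.3 Computing the Limits

Convergence alone does not tell a planner when to stop iterating. The next theorem provides certified bounds from both sides.

**Theorem 11.** *Assume that the MDP and $x$ are rational and that the normalized $U$ can be evaluated to any precision at rational points. There is an algorithm that computes $V^{(j)}(s,x)$ to any given precision.*

*Proof. Constants.* The block types, the variances, $d$, and the constants of Lemmata 2, 3 and 7 come from graph computations, rational linear programs and explicit derivative bounds.

If $\psi_B$ is a step function, then $k_B$ is the concave hull of finitely many points. So $\Gamma$ can be applied to step profiles with any prescribed uniform error, returning step profiles. Since the contraction factor is known, $f$ can be approximated uniformly. This makes $\phi$ computable, as well as $\eta$ and $K$ in Lemma 8. By Eq. (3), the horizon $T_0$ and the wealth threshold in the proof of Lemma 9c are computable too, and $T_0$ can be computed for any given wealth in place of $0$.

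*Lower bounds.* Define $A_n^{(j)}$ to be $\phi$ at active states and the number $m_n$ from Lemma 9b at rest states. At the other states, let $A_0^{(j)}=0$ and $A_{n+1}^{(j+1)}=\mathcal LA_n^{(j)}$. These numbers are computable and increase to limits $A^{(j)}\le V^{(j)}$.

At active and rest states, $A^{(j)}=V^{(j)}\ge\phi$. Elsewhere, $A^{(j+1)}=\mathcal LA^{(j)}$. Stopping at the first active or rest state therefore shows that $A^{(j)}\ge\phi$ everywhere. By Lemma 9c, Lemma 10 applies to $\max_j(V^{(j)}-A^{(j)})$. Hence $A^{(j)}=V^{(j)}$.

*Upper bounds.* Given $\epsilon$, choose $y$ with $K_0e^{-\beta y}\le\epsilon$. Compute $T_0$ and $N$ such that, for all $t\ge T_0$,
$$V_t(s',x+y)\le\phi(s')+\epsilon\ \text{ for active }s',\qquad V_t(s',x+y-\kappa N)\le\phi(s')+\epsilon\ \text{ for all }s'.$$
Let $\nu$ be the first time at which the state is active or $N_t=N$. Up to time $\nu$, only finitely many triples $(s_t,x_t,N_t)$ can occur, since $x_t+h(s_t)$ changes at most $N$ times. For $T\ge T_0$ with $T\equiv j\pmod d$, let
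$$H_T=\sup_{\pi,\tau}E\big[\phi(s_\nu)\mathbf 1\{\nu\le\tau\}+V_T(s_\tau,x_\tau)\mathbf 1\{\tau<\nu\}\big],$$
where $\tau$ ranges over bounded stopping times that are multiples of $d$. This is a finite stopping problem, solvable by linear programming.

Taking $\tau=nd$ and using Lemma 3 gives $V_{T+nd}(s,x)\le H_T+2\epsilon$ for all $n$. Hence $V^{(j)}(s,x)\le H_T+2\epsilon$. Conversely, $V^{(j-t)}(s_t,x_t)$ is a supermartingale under every policy, it dominates $\phi(s_t)$, and $V_T\to V^{(j)}$ on the finite set of triples. Hence $\limsup_TH_T\le V^{(j)}(s,x)$.

The lower and upper bounds thus eventually differ by less than $3\epsilon$, and the algorithm stops then. ∎

### 8.4 Infinite Horizons

We now consider an agent who follows one policy for all horizons. Define the value of settling at $(s,x)$ by
$$\chi(s,x)=\begin{cases}1&s\text{ in a rising block}\\ \overline\sigma/(\overline\sigma+\underline\sigma)&s\text{ in a volatile block}\\ \max_\mu\sum_{(s',a)}\mu(s',a)\,U\big(x+h(s)-h(s')\big)&s\text{ a rest state}\\0&\text{otherwise,}\end{cases}$$
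where $\mu$ ranges over the flows on the rest component of $s$. Let $V_\infty(s,x)$ be the supremum of $E\,\chi(s_\tau,x_\tau)$ over all policies and bounded stopping times.

**Theorem 12.** *For every finite MDP and all $s$ and $x$:*

**a.** *Every policy satisfies $\limsup_T\frac1T\sum_{t=1}^Tv_t^\pi(s,x)\le V_\infty(s,x)$.*

**b.** *For every $\epsilon>0$ there is a policy for which the $d$ limits $\lim_nv^\pi_{nd+j}(s,x)$ exist and have mean at least $V_\infty(s,x)-\epsilon$.*

If $d=1$, then $V_\infty$ is therefore the supremum of the values of [8] over the policies for which they exist. Policies whose values do not exist cannot do better on average.

*Proof of part a.* Let $\mathcal E_n$ be the event that one of the following holds:

- $s_n$ is active, and an exit is executed at some time $t\ge n$.
- $s_n$ is not active, a non-rest pair is executed at some time $t\ge n$, and $x_t\not\to-\infty$.

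By F1, almost every trajectory eventually stays in one maximal end component. If this component is not active, then Lemma 3, applied from each fixed time on, shows that either $x_t\to-\infty$ or only finitely many non-rest pairs occur. Thus $\Pr(\mathcal E_n)\to0$.

Condition on the history up to $s_n$. A policy that stays in a volatile block has limit superior at most $F_B(0)=\chi(s_n,x_n)$, by Theorem 5 for this block alone. A policy that stays in a rest component has Cesàro limit superior at most $\chi(s_n,x_n)$, since the limit points of its average pair frequencies are flows. In these two cases, outside $\mathcal E_n$, the trajectory either has $x_t\to-\infty$ or coincides with that of $\pi$ modified so as to stay. For rising blocks there is nothing to prove. At all other states, $x_t\to-\infty$ outside $\mathcal E_n$.

The Cesàro limit superior of $\pi$ is thus at most $E\chi(s_n,x_n)+\Pr(\mathcal E_n)$. Let $n\to\infty$.

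*Proof of part b.* It suffices to find, for each $(s,x)$, a policy whose $d$ limits exist and have mean at least $\chi(s,x)-\epsilon$. The agent switches to it at a nearly optimal stopping time.

In a rising block, follow a stationary policy of positive gain. In a rest component, mix an optimal flow with a small multiple of a flow of full support, and follow the associated stationary policy. Its Markov chain is irreducible and its period divides $d$.

In a volatile block with $\underline\sigma>0$, decide at the times $n^3$. Play boldly until the next such time if the wealth is negative, and timidly otherwise. Fix $\eta>0$ and apply Eq. (4) to $u(x_t,(1+\eta)T-t)$ over these phases, the last one cut off at $T$. There are $O(T^{1/3})$ phases of length $O(T^{2/3})$. By Eq. (2), each changes the expectation by $O(T^{-1/2})$. Hence
$$E\,F_B\big(x_T/\sqrt{\eta T}\big)\to F_B(0).\tag{8}$$
Next, let $\alpha=\underline\sigma^2/(2\overline\sigma^2)$ and $\hat u(x,t)=t^{-\alpha}\exp(-x^2/(2\overline\sigma^2t))$. This smooth function satisfies $\hat u_t\ge\frac12\sigma^2\hat u_{xx}$ for both values of $\sigma$. The same expansion gives
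$$\limsup_TE\,\hat u(x_T/\sqrt T,\eta)\le\hat u(0,1+\eta)\le1.$$
So any weak limit point of $x_T/\sqrt T$ on $[-\infty,\infty]$ has mass at most $\eta^\alpha$ at zero for every $\eta$, and thus none. Letting $\eta\to0$ in Eq. (8) shows that it is positive with probability $F_B(0)$. Hence $E\,U(x_T)\to F_B(0)$.

In a volatile block with $\underline\sigma=0$, play in rounds. In round $n$, play boldly until the wealth exceeds $y_n$, and then timidly for a uniformly random number of steps in $\{1,\dots,M_n\}$. Choose $y_n$ so large that timid play ever brings the wealth below $n$ with probability at most $2^{-n}$. The length of the next bold phase is tight, uniformly in $M_n$. So for large $M_n$, each fixed time lies in that phase with probability at most $2^{-n}$. All rounds end almost surely. Therefore $x_T\to\infty$ in probability and $E\,U(x_T)\to1$.

From any other state, act arbitrarily until an active or rest state is reached, and proceed as above. If none is reached, then $x_t\to-\infty$. The limits exist by bounded convergence. ∎

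Theorem 12 gives the last column of Table 1.

## 9 Unbounded Utility Functions

### 9.1 Subexponential Functions Bounded from Below

*Proof of Theorem 1 under C2.* We may assume that $U\ge0$ is unbounded.

If an active state is reachable from $s$, then $\phi(s)>0$. For every $y$ we have $V_T(s,x)\ge U(y)\,p_T(s,x-y)$. Lemma 9c gives $\liminf_TV_T(s,x)\ge U(y)\phi(s)$, so $V_T(s,x)\to\infty$.

Otherwise $\zeta=\infty$. Lemma 3 and C2 then bound $E\,U(x_T)^2$ by a constant $K$, uniformly in the policy and in $T$. Replacing $U$ by $\min(U,m)$ thus changes every $V_T(s,x)$ by at most $K/m$. Convergence to a finite limit follows from the bounded case. ∎

### 9.2 Exponentially and Linearly Bounded Functions

Theorem 13 shows that both parts of C2 are needed. In particular, a lower bound on $U$ cannot be replaced by an upper bound.

**Theorem 13.** *For each of the following properties, there are a utility function with this property, a finite MDP, and $s$ and $x$ such that $V_T(s,x)$ converges along no arithmetic progression:*

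**a.** *$0\le U(x)\le2\cdot2^x$ for all $x$.*

**b.** *$U$ is Lipschitz and bounded from above.*

*Proof of part a.* With probability $1/2$, state $s$ loops with reward $+1$. Otherwise it moves, with reward $-1$, to a state that loops with reward $-1$. Then $\Pr(w_T\ge n)=2^{-\lceil(n+T)/2\rceil}$ for $0\le n\le T$. Let $U(x)$ be the sum of $2^n$ over all $n\in\{1,2,4,\dots\}$ with $n\le x$. Then
$$V_T(s,0)=\sum_{n\in\{1,2,4,\dots\},\ n\le T}2^{-\lceil(T-n)/2\rceil}.$$
For any fixed $m$, this is at least $2^{-m}$ on the $m$ horizons starting at a power of two. It tends to zero on the $m$ horizons preceding a power of two.

*Proof of part b.* In state $s$, the agent can make a fair bet of 1, quit with reward zero forever, or enter a lottery. The lottery pays $+1$ in all remaining steps with probability $3/4$, and $-1$ in all remaining steps otherwise.

Let $y_t=-x_t$ be the debt, with $y_0=1$. Let $U(-y)=-H(y)$, where $H$ is continuous, vanishes for $y\le0$, and has slope 1 or 2 elsewhere. Entering the lottery with debt $y$ and $t$ steps to go causes the expected loss
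$$\tfrac34H(y-t)+\tfrac14H(y+t).$$

Suppose that the slope is eventually 1, so that $H(y)\le y+K$ for $y\ge0$. Bet until the first time $\tau$ with $y_\tau=0$ or $y_\tau\ge T-\tau$. Quit in the first case and enter the lottery in the second. In the second case $y_\tau-(T-\tau)\in\{0,1\}$, so the expected loss is at most $y_\tau/2+O(1)$. This case requires the debt to stay positive for $(T-1)/2$ steps, so its probability tends to zero. Since $Ey_\tau=1$, we get $\liminf_TV_T(s,-1)\ge-1/2$.

Suppose that the slope is eventually 2, so that $H(y)\ge\max(0,y,2y-K)$. The expected loss of the lottery is then at least $y+|y-t|/4-K/4$. For any policy, let $\tau$ be the first time at which the debt is zero, the agent stops betting, or the horizon ends. The conditional expected loss is at least $y_\tau-K/4$. It is at least $y_\tau$ unless $|y_\tau-(T-\tau)|<K$, which forces $\tau\ge(T-K-1)/2$ and thus has vanishing probability. Hence $\limsup_TV_T(s,-1)\le-1$.

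The value $V_T(s,-1)$ depends on $H$ only up to $T+1$. We can therefore alternate the two slopes on intervals of rapidly increasing length. This produces arbitrarily long runs of horizons with $V_T>-0.6$ and arbitrarily long runs with $V_T<-0.9$. ∎

## 10 Conclusions

For bounded utility functions, risk-sensitive planning over long horizons needs no conditions on a finite MDP. The optimal values converge up to a period that can be read off the MDP, and their limits are computable. The infinite-horizon optimum exists in the Cesàro sense and can be strictly smaller than these limits.

Table 2 summarizes the results on the optimal finite-horizon values. A checkmark means convergence along residue classes in every finite MDP, and a cross means that there is a counterexample.

Table 2: Summary of Results for Arbitrary Finite MDPs

| Kind of Utility Functions | Limits Exist |
|---|---|
| Bounded | ✓ |
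| Bounded from below, subexponential | ✓ |
| Bounded from below, exponentially bounded | ✗ |
| Bounded from above, Lipschitz | ✗ |
| Bounded from above, concave, subexponential at $-\infty$ | ? |

The last row remains open. So does the complexity of approximating the limits, since Theorem 11 gives no bound on the running time.
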